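\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\Pto}{\overset{P}{\to}}
\newcommand{\Dto}{\overset{D}{\to}}

\title{A Short Proof of Asymptotic Normality After\\ Adaptive Sampling for Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
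\maketitle

\begin{abstract}
\noindent When a treatment policy is repeatedly refitted to the pooled records of a cohort, the trajectories of different users become dependent. Zhang, Janson and Murphy showed that Z-estimators computed from such data are asymptotically normal, with an \emph{adaptive sandwich} variance. Their proof builds a theory of importance-weighted empirical processes for dependent trajectories. We give a short proof that needs no weights and no martingales. We run the adaptive experiment and its i.i.d.\ limit on the same random numbers. Only on the order of $\sqrt n$ of the $n$ users are treated differently in the two experiments, and Chebyshev's inequality shows that their total contribution can be replaced by its mean. That mean is the adaptive correction. The argument proves the full theorem under weaker hypotheses: second moments replace moments of order $2+\alpha$, and all the mixed moment conditions are removed.
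\end{abstract}

\section{Introduction}

In a digital health trial, a reinforcement learning algorithm may update its treatment policy at each decision time from the records of all participants. One user's outcomes then influence another user's later treatments. The analyst who receives the data at the end of the trial therefore cannot treat the users as independent.

\citet{zjm}, henceforth ZJM, determined the effect of this dependence when the horizon is fixed and the number of users grows. Their main result (Theorem 5.2 of their paper) states that Z-estimators remain asymptotically normal, but that the sandwich variance must be corrected for the estimation error in the policies. The result allows non-Markovian users, misspecified models and nonsmooth estimating functions.

Their proof reweights the dependent trajectories by ratios of action probabilities and then rebuilds empirical process theory for the weighted sums. It develops a martingale law of large numbers, a martingale central limit theorem, a Bernstein inequality, two maximal inequalities, bracketing bounds for product classes and a functional central limit theorem. This paper shows that none of these is needed.

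\subsection{Our Contribution}

\begin{enumerate}
\item \textbf{An Elementary Treatment of the Dependence:} We compare the adaptive experiment with an i.i.d.\ experiment that uses the same random numbers. The comparison uses a union bound, the Cauchy--Schwarz inequality, and Chebyshev's inequality on a grid whose size does not grow with $n$. The whole proof of asymptotic normality consists of the construction in Section~\ref{sec:coupling}, the induction in Section~\ref{sec:proof} and the three short lemmas of Appendix~\ref{app:compare}.

\item \textbf{Only the Tools of the Non-Adaptive Case:} The proof cites the ordinary central limit theorem and the textbook equicontinuity result for i.i.d.\ data (Fact~\ref{fact:iid}(b)). It applies them only to trajectories drawn under a fixed policy, and only to the estimating functions named in the hypotheses. The classical proof already uses both in this way when the algorithm does not adapt. No result of ZJM is used.

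\item \textbf{Weaker Hypotheses:} Norms in $L_{2+\alpha}$ become norms in $L_2$, and we need no moments of products of estimating functions with the Lipschitz coefficients of the policies. The consistency theorem of ZJM also follows, with $L_1$ in place of $L_{1+\alpha}$. Appendix~\ref{app:hyp} checks that their hypotheses imply ours.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

We work in the model of ZJM. There are $n$ users, a fixed number $T$ of decision times and a finite action set $\A=\{1,\dots,K\}$. The potential states and outcomes
\[
D^{(i)}=\big\{S_t^{(i)}(a_{1:t-1}),\,Y_t^{(i)}(a_{1:t}) : a_{1:t}\in\A^t\big\}_{t=1}^T
\]
are i.i.d.\ over users $i$. The history $\HH_t^{(i)}=\{S_s^{(i)},A_s^{(i)},Y_s^{(i)}\}_{s\le t}$ lists the actions given to user $i$, together with the states and outcomes that those actions select from $D^{(i)}$.

The first action is drawn from a fixed policy $\pi_1$. At time $t\ge2$ the algorithm computes a statistic $\hat\beta_{t-1}\in\R^{d_{t-1}}$ from $\HH_{t-1}^{(1)},\dots,\HH_{t-1}^{(n)}$. It then gives user $i$ action $k$ with probability $\pi_t(k,S_t^{(i)};\hat\beta_{t-1})$. The experiment is sequentially randomized: given all potential outcomes and earlier actions, the $n$ draws at each time are independent and have the stated probabilities.

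For a deterministic $\beta=(\beta_1,\dots,\beta_{T-1})$, let $P_\beta$ be the law of one user's trajectory under the policies $\pi_1$ and $\pi_t(\,\cdot\,;\beta_{t-1})$. The limit of $\hat\beta=(\hat\beta_1,\dots,\hat\beta_{T-1})$ is denoted by $\beta^*$, and the corresponding policies are the \emph{target policies}. We write $P_*=P_{\beta^*}$, $Pf=\int f\,dP$ and $\|f\|_*=(P_*|f|^2)^{1/2}$, with $|\cdot|$ the Euclidean norm. When a function or parameter in an integral is random, we integrate first and substitute afterwards. Convergence of suprema is in outer probability.

A bracket $[l,u]$, with $l,u\in L_p(P_*)$, is the set of functions between $l$ and $u$. Its size is the $L_p(P_*)$ norm of $u-l$. Let $N_p(\epsilon,\F)$ be the least number of brackets of size at most $\epsilon$ that cover a class $\F$ of measurable real functions. We say that $\F$ has a \emph{finite bracketing integral} if $\int_0^1\sqrt{\log N_2(\epsilon,\F)}\,d\epsilon<\infty$. If $N_p(1,\F)<\infty$, the maximum of $|l|$ and $|u|$ over a finite cover is an envelope $F\in L_p(P_*)$ for $\F$. An almost sure inequality for a family of functions is understood to hold outside one null set (see Remark~\ref{rem:null}).

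\begin{fact}[Classical Results for i.i.d.\ Data]
\label{fact:iid}
Let $W_1,W_2,\dots$ be i.i.d.\ with law $P_*$.
\begin{enumerate}[label=(\alph*)]
\item If $N_1(\epsilon,\F)<\infty$ for all $\epsilon>0$, then $\sup_{f\in\F}|n^{-1}\sum_{i=1}^n f(W_i)-P_*f|\Pto0$.
\item If $\F$ has a finite bracketing integral, $f_0\in\F$, and the random functions $\hat f\in\F$ satisfy $\|\hat f-f_0\|_*\Pto0$, then
\[
\frac1n\sum_{i=1}^n(\hat f-f_0)(W_i)-P_*(\hat f-f_0)=o_P(n^{-1/2}).
\]
\end{enumerate}
\end{fact}

Part (a) is Theorem 19.4 of \citet{vdv}. Part (b) combines Lemma 19.24 of that book with its Theorem 19.5, the bracketing central limit theorem of \citet{ossiander}.

\section{Problem Statement}

\subsection{Inference Objective}

Let $\psi(\HH_T;\theta)\in\R^{d_\theta}$ be an estimating function. The estimand $\theta^*\in\R^{d_\theta}$ and the statistic $\hat\theta$ satisfy
\begin{equation}
\label{eq:theta}
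P_*\psi(\,\cdot\,;\theta^*)=0,\qquad \frac1n\sum_{i=1}^n\psi(\HH_T^{(i)};\hat\theta)=o_P(n^{-1/2}).
\end{equation}
The goal is the limiting law of $\sqrt n(\hat\theta-\theta^*)$.

\subsection{Policies Formed by the Adaptive Sampling Algorithm}

The policy parameters also solve estimating equations. For $t\in[1:T-1]$ there are functions $\phi_t(\HH_t;\beta_t)\in\R^{d_t}$ with
\begin{equation}
\label{eq:beta}
P_*\phi_t(\,\cdot\,;\beta_t^*)=0,\qquad \frac1n\sum_{i=1}^n\phi_t(\HH_t^{(i)};\hat\beta_t)=o_P(n^{-1/2}).
\end{equation}
The first equation is not circular, since the law of $\HH_t$ under $P_\beta$ involves only $\beta_{1:t-1}$. Let $B_t$ be a compact neighborhood of $\beta_t^*$, and let $B=B_1\times\dots\times B_{T-1}$.

\begin{condition}[Consistency of Policy Estimators]
\label{c:cons}
$\hat\beta\Pto\beta^*$.
\end{condition}

\begin{condition}[Minimum Exploration]
\label{c:expl}
The policy $\pi_1$ and the target policies give every action probability at least $\pi_{\min}>0$ in every state.
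\end{condition}

\begin{condition}[Lipschitz Policy Functions]
\label{c:lip}
For each $t\in[2:T]$ there is a nonnegative $\dot\pi_t(A_t,S_t)\in L_2(P_*)$ such that, $P_*$-almost surely,
\[
|\pi_t(A_t,S_t;b)-\pi_t(A_t,S_t;b')|\le\dot\pi_t(A_t,S_t)\,|b-b'|\qquad\text{for all }b,b'\in B_{t-1}.
\]
\end{condition}

\section{Related Work}

The model, the theorems and the variance formula are due to ZJM. We also keep two features of their argument: the estimating equations are stacked into a triangular system, and $\sqrt n$-rates are obtained by induction on time. We know of no proof of the full theorem other than theirs. \citet{replicable} prove a normality result that is uniform over a class of populations, taking asymptotic linearity of the algorithm's statistics as an assumption. \citet{vlearning} analyze pooled online V-learning by martingale and chaining arguments. Their estimating function has mean zero under every policy, so no variance correction arises.

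Comparing policies on common random numbers is an old device. \citet{pegasus} use it to make a trajectory a deterministic function of a policy and an i.i.d.\ input, and \citet{laiwager} couple trajectories under nearby policies to compare their values. For inference, the closest precedent is \citet{liowen}, who build on \citet{hhk}. They generate treatments from uniform variables and relate an adaptive batch experiment to its non-adaptive limit. Each of their batches contains new subjects, and adaptivity has no first-order effect on their estimator. Here the same users are treated repeatedly, and the first-order effect is what must be computed.

\citet{munro} study units that interact only through a market-clearing price, itself a Z-estimator. Once the random numbers are fixed, $\hat\beta$ plays the role of that price. They assume a Donsker property for the price-indexed responses, whereas we must derive the required control from Conditions~\ref{c:expl} and~\ref{c:lip}. We do so with a fixed grid on an $n^{-1/2}$-neighborhood, a classical technique in the study of nonsmooth estimators \citep[e.g.,][]{bickel}. Our contribution is to show that these devices suffice for the theorem of ZJM.

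\section{Main Results}

Section~\ref{sec:ideas} constructs the coupling and explains how it is used. Section~\ref{sec:formal} states the theorems, and Section~\ref{sec:proof} proves asymptotic normality.

\subsection{Ideas Behind the Proof of Asymptotic Normality}
\label{sec:ideas}

\subsubsection{Common Random Numbers}
\label{sec:coupling}

Let $X=(D,U_1,\dots,U_T)$, where $D$ holds one user's potential outcomes and the $U_t$ are uniform on $(0,1)$, independent of each other and of $D$. Call its law $Q$. For any $\beta$, choose actions recursively by
\begin{equation}
\label{eq:rule}
A_t=\min\Big\{k: U_t\le\sum_{j\le k}\pi_t\big(j,S_t(A_{1:t-1});\beta_{t-1}\big)\Big\},
\end{equation}
where the parameter is absent for $t=1$. Write $H^\beta=H^\beta(X)$ for the resulting trajectory, and $H^*=H^{\beta^*}$. Then $H^\beta$ has law $P_\beta$, and its first $t$ steps $H_t^\beta$ depend on $\beta$ only through $\beta_{1:t-1}$.

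Take i.i.d.\ copies $X^{(1)},\dots,X^{(n)}$ and run the adaptive algorithm, drawing each action by \eqref{eq:rule} with $\hat\beta_{t-1}$ in place of $\beta_{t-1}$. The variables $U_t^{(i)}$ are independent of the potential outcomes and of all actions before time $t$. The data therefore have exactly the law specified in Section~\ref{sec:prelim}, and we may assume that they were generated in this way. By construction,
\begin{equation}
\label{eq:rep}
\HH_t^{(i)}=H_t^{\hat\beta}(X^{(i)})\qquad\text{for all $i$ and $t$.}
\end{equation}
The same probability space carries the trajectories $H^*(X^{(i)})$, which are i.i.d.\ with law $P_*$.

For a function $h$ of $X$ and a function $f$ of a trajectory, put
\[
\Pn h=\frac1n\sum_{i=1}^n h(X^{(i)}),\qquad \Gn h=\sqrt n(\Pn h-Qh),\qquad \Delta_\beta f=f(H^\beta)-f(H^*).
\]

\subsubsection{Overview of the Comparison with the Target Policies}

Informally, a user's trajectories $H^\beta$ and $H^*$ agree unless some $U_t$ lies close to a threshold in \eqref{eq:rule}. If $|\beta-\beta^*|$ is of order $n^{-1/2}$, this happens for on the order of $\sqrt n$ users. The sum $\sum_i\Delta_\beta f(X^{(i)})$ then has a mean of order $\sqrt n$, which matters, and fluctuations of smaller order, which do not. Its mean is $n(P_\beta-P_*)f$.

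Lemma~\ref{lem:expand} makes this precise. For random $\tilde\beta=\beta^*+O_P(n^{-1/2})$, and for $\hat f$ and $f_0$ as in Fact~\ref{fact:iid}(b), it gives
\begin{equation}
\label{eq:expand}
\Pn\hat f(H^{\tilde\beta})=\underbrace{\Pn f_0(H^*)}_{\text{i.i.d.\ average}}+\underbrace{P_*(\hat f-f_0)}_{\text{change of function}}+\underbrace{(P_{\tilde\beta}-P_*)f_0}_{\text{change of policy}}+\,o_P(n^{-1/2}).
\end{equation}
The first two terms produce the standard sandwich variance. The third produces the adaptive correction.

\subsection{Formal Statement of Results}
\label{sec:formal}

\subsubsection{Assumptions on the Estimating Functions}

We regard $\theta$ as the parameter fitted at time $T$. Thus we set $\phi_T=\psi$, $\hat\beta_T=\hat\theta$ and $\beta_T^*=\theta^*$, and let $B_T$ be a compact neighborhood of $\theta^*$. The symbols $\beta$, $\hat\beta$, $\beta^*$ and $B$ without subscripts still refer to times $1,\dots,T-1$.

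\begin{definition}[Regular Estimating Function]
For $t\in[1:T]$, the function $\phi_t$ is \emph{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item\label{r:bread} \textbf{Invertible Derivative:} The map $b\mapsto P_*\phi_t(\,\cdot\,;b)$ is differentiable at $\beta_t^*$, with invertible derivative $\dot\Phi_t$.
\item\label{r:policy} \textbf{Differentiability in the Policy:} The map $\beta_{1:t-1}\mapsto P_\beta\phi_t(\,\cdot\,;\beta_t^*)$ is differentiable at $\beta_{1:t-1}^*$, with derivative $[V_{t,1},\dots,V_{t,t-1}]$. This is vacuous for $t=1$.
\item\label{r:cont} \textbf{Continuity:} $\|\phi_t(\,\cdot\,;b)-\phi_t(\,\cdot\,;\beta_t^*)\|_*\to0$ as $b\to\beta_t^*$.
\item\label{r:brack} \textbf{Bracketing:} For each coordinate $j$, the class $\{\phi_{t,j}(\,\cdot\,;b):b\in B_t\}$ has a finite bracketing integral.
\end{enumerate}
\end{definition}

Let $J$ be the block lower triangular matrix with diagonal blocks $\dot\Phi_1,\dots,\dot\Phi_T$ and blocks $V_{t,s}$ below the diagonal. It is invertible by \ref{r:bread}. In the notation of ZJM, $\dot\Psi=\dot\Phi_T$ and
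\[
J=\begin{bmatrix}\dot\Phi_{1:T-1}&0\\ V_{T,1:T-1}&\dot\Psi\end{bmatrix},\qquad
[M_1,\dots,M_{T-1}]=-\dot\Psi^{-1}V_{T,1:T-1}\dot\Phi_{1:T-1}^{-1}.
\]
Write $\phi_t^*=\phi_t(\,\cdot\,;\beta_t^*)$, $\psi^*=\phi_T^*$ and $x^{\otimes2}=xx^\top$. Let $\Sigma_{1:T}$ be the covariance matrix of the stacked vector $(\phi_1^*,\dots,\phi_T^*)$ under $P_*$, which is finite by \ref{r:brack}. Finally, let
\[
\Sigma^{\mathrm{adapt}}=P_*\Big[\Big(\psi^*+\dot\Psi\sum_{t=1}^{T-1}M_t\phi_t^*\Big)^{\otimes2}\Big].
\]

\subsubsection{Theorem Statements}

\begin{theorem}[Consistency]
\label{thm:cons}
Assume Conditions~\ref{c:cons}--\ref{c:lip} and the following:
\begin{enumerate}[label=(C\arabic*)]
\item\label{a:sep} $\inf_{|\theta-\theta^*|>\epsilon}|P_*\psi(\,\cdot\,;\theta)|>0$ for every $\epsilon>0$;
\item\label{a:tight} $\hat\theta=O_P(1)$;
\item\label{a:brack} $N_1(\epsilon,\{\psi_j(\,\cdot\,;\theta):|\theta|\le r\})<\infty$ for all $\epsilon,r>0$ and every coordinate $j$.
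\end{enumerate}
Then $\hat\theta\Pto\theta^*$.
\end{theorem}

\begin{theorem}[Asymptotic Normality]
\label{thm:normal}
Assume that Conditions~\ref{c:cons}--\ref{c:lip} hold, that $\hat\theta\Pto\theta^*$, and that $\phi_1,\dots,\phi_{T-1}$ and $\psi$ are regular. Then
\begin{equation}
\label{eq:joint}
\sqrt n\begin{pmatrix}\hat\beta-\beta^*\\ \hat\theta-\theta^*\end{pmatrix}\Dto\N\big(0,\;J^{-1}\Sigma_{1:T}J^{-\top}\big).
\end{equation}
In particular,
\begin{equation}
\label{eq:main}
\sqrt n(\hat\theta-\theta^*)\Dto\N\big(0,\;\dot\Psi^{-1}\Sigma^{\mathrm{adapt}}\dot\Psi^{-\top}\big).
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:normal} (Asymptotic Normality)}
\label{sec:proof}

For $t\in[1:T]$ put
\[
e_t=\sqrt n(\hat\beta_t-\beta_t^*),\qquad Z_t=\sqrt n\,\Pn\phi_t^*(H_t^*),
\]
and let $e$ and $Z$ be the stacked vectors. The i.i.d.\ central limit theorem gives $Z\Dto\N(0,\Sigma_{1:T})$. We show by induction on $t$ that $e_t=O_P(1)$ and
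\begin{equation}
\label{eq:row}
\dot\Phi_te_t+\sum_{s<t}V_{t,s}e_s=-Z_t+o_P(1).
\end{equation}

Suppose that $e_s=O_P(1)$ for all $s<t$, which is vacuous when $t=1$. Then $\tilde\beta=(\hat\beta_{1:t-1},\beta^*_{t:T-1})$ satisfies $\tilde\beta-\beta^*=O_P(n^{-1/2})$, and $H_t^{\tilde\beta}(X^{(i)})=\HH_t^{(i)}$ by \eqref{eq:rep}. Hence
\begin{align*}
o_P(1)&\overset{(a)}{=}\sqrt n\,\Pn\phi_t(H_t^{\tilde\beta};\hat\beta_t)\\
&\overset{(b)}{=}Z_t+\sqrt n\,P_*\big(\phi_t(\,\cdot\,;\hat\beta_t)-\phi_t^*\big)+\sqrt n\,(P_{\tilde\beta}-P_*)\phi_t^*+o_P(1)\\
&\overset{(c)}{=}Z_t+\dot\Phi_te_t+o_P(|e_t|)+\sum_{s<t}V_{t,s}e_s+o_P(1).
\end{align*}
Equality (a) is the estimating equation in \eqref{eq:theta} or \eqref{eq:beta}. Equality (b) is Lemma~\ref{lem:expand}, applied to each coordinate. Its hypotheses follow from \ref{r:cont}, \ref{r:brack} and $\hat\beta_t\Pto\beta_t^*$, since the event $\hat\beta_t\notin B_t$ has vanishing probability and may be ignored. Equality (c) uses \ref{r:bread} and \ref{r:policy}.

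Because $\dot\Phi_t$ is invertible, the display gives $|e_t|\le O_P(1)+o_P(1)|e_t|$. Thus $e_t=O_P(1)$, and \eqref{eq:row} follows. This completes the induction.

The $T$ equations \eqref{eq:row} say that $Je=-Z+o_P(1)$, which proves \eqref{eq:joint}. The last block row of $J^{-1}$ is $[M_1,\dots,M_{T-1},\dot\Psi^{-1}]$, so
\[
\sqrt n(\hat\theta-\theta^*)=-\dot\Psi^{-1}\Big(Z_T+\dot\Psi\sum_{t=1}^{T-1}M_tZ_t\Big)+o_P(1).
\]
The term in parentheses converges in law to $\N(0,\Sigma^{\mathrm{adapt}})$, which proves \eqref{eq:main}. \qed

\section{Discussion}

The coupling identifies the source of the adaptive correction. It is the mean effect of the few users whose treatments are changed by the error in $\hat\beta$. When $V_{T,1:T-1}=0$, the case that ZJM call policy invariance, this effect vanishes to first order and the standard sandwich variance is recovered.

Minimum exploration enters only through inequality \eqref{eq:dom}, which transfers moment bounds from $P_*$ to each potential trajectory. The proof does rely on a fixed horizon and a finite action set. Its constants grow exponentially in $T$, as do those of ZJM. We have not considered how to estimate the limiting variance, which is a separate question from the two theorems.

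\subsection*{Overview of Appendices}
\begin{itemize}
\item \textbf{Appendix~\ref{app:compare}} proves the expansion \eqref{eq:expand}, completing the proof of Theorem~\ref{thm:normal}.
\item \textbf{Appendix~\ref{app:cons}} proves Theorem~\ref{thm:cons}.
\item \textbf{Appendix~\ref{app:hyp}} checks that the theorems of ZJM are special cases.
\end{itemize}

\appendix

\section{Comparison with the Target Policies}
\label{app:compare}

Conditions~\ref{c:expl} and~\ref{c:lip} are assumed throughout this appendix. For $a\in\A^T$, let $H(a)$ be the trajectory that the action sequence $a$ selects from $D$. For a measurable function $f$ of a trajectory, define
\[
\bar f=\max_{a\in\A^T}|f(H(a))|.
\]
This is a function of $D$ alone. Given $D$, the target policies choose each $a$ with probability at least $\pi_{\min}^T$. Therefore
\begin{equation}
\label{eq:dom}
Q\bar f^{\,p}\le\pi_{\min}^{-T}\,P_*|f|^p\qquad(p\ge1).
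\end{equation}
Taking $f$ to be an indicator shows that a property holding $P_*$-almost surely holds, $Q$-almost surely, at every $H(a)$. We discard the corresponding null sets below.

\subsection{Nearby Policies Rarely Disagree (Lemma~\ref{lem:couple})}

\begin{lemma}[Nearby Policies Rarely Disagree]
\label{lem:couple}
There are a constant $C$ and indicator functions $I_{b,\delta}$ of $X$, for $b\in B$ and $\delta\ge0$, such that for every measurable $f$:
\begin{enumerate}[label=(\alph*)]
\item $|f(H^\beta)-f(H^b)|\le2\bar fI_{b,\delta}$ for all $\beta\in B$ with $|\beta-b|\le\delta$;
\item $Q[\bar fI_{b,\delta}]\le C\delta\|f\|_*$ if $f\in L_2(P_*)$;
\item $\sup_{b\in B}Q[\bar f^{\,p}I_{b,\delta}]\to0$ as $\delta\to0$ if $f\in L_p(P_*)$, $p\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in[2:T]$ and $a\in\A^T$, consider the threshold
\[
c_{t,a}(\beta)=\sum_{j\le a_t}\pi_t\big(j,S_t(a_{1:t-1});\beta_{t-1}\big),
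\]
which depends on $X$ only through $D$. By Condition~\ref{c:lip}, every threshold is Lipschitz on $B$ with coefficient $L=K\sum_{t=2}^T\overline{\dot\pi_t}$. By \eqref{eq:dom}, $QL^2<\infty$. Define
\[
I_{b,\delta}=\mathbf 1\big\{|U_t-c_{t,a}(b)|\le\delta L\text{ for some }t\in[2:T],\ a\in\A^T\big\}.
\]
If $I_{b,\delta}=0$ and $|\beta-b|\le\delta$, then each $U_t$ lies on the same side of $c_{t,a}(\beta)$ as of $c_{t,a}(b)$. Rule \eqref{eq:rule} then gives $H^\beta=H^b$, which proves (a).

The $U_t$ are uniform given $D$, so a union bound yields
\[
Q[I_{b,\delta}\mid D]\le\min\{1,\;2TK^T\delta L\}.
\]
Now condition on $D$ and use \eqref{eq:dom}. The Cauchy--Schwarz inequality gives (b), and dominated convergence gives (c).
\end{proof}

\subsection{The Disagreements Average Out (Lemma~\ref{lem:average})}

\begin{lemma}[The Disagreements Average Out]
\label{lem:average}
If $N_2(\epsilon,\F)<\infty$ for all $\epsilon>0$, then for every $R>0$,
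\[
\sup_{f\in\F}\ \sup_{|\beta-\beta^*|\le R/\sqrt n}|\Gn\Delta_\beta f|\Pto0.
\]
\end{lemma}

\begin{proof}
Fix an envelope $F\in L_2(P_*)$ for $\F$, and then fix $\epsilon>0$. Let $n$ be large enough that the ball $|\beta-\beta^*|\le R/\sqrt n$ lies in $B$. Cover $\F$ by finitely many brackets $[l,u]$ with $\|u-l\|_*\le\epsilon$. Choose grid points $b$ in the ball forming an $\epsilon/\sqrt n$-net, by rescaling one fixed finite net. The number of triples $(l,u,b)$ does not depend on $n$.

Given $f$ and $\beta$, pick a triple with $f\in[l,u]$ and $|\beta-b|\le\epsilon/\sqrt n$. Since
\[
\Delta_\beta f-\Delta_bl=\{f(H^\beta)-f(H^b)\}+\Delta_b(f-l),
\]
Lemma~\ref{lem:couple}(a) gives
\[
|\Delta_\beta f-\Delta_bl|\le w:=2\bar F\,I_{b,\epsilon/\sqrt n}+2\,\overline{(u-l)}\,I_{\beta^*,R/\sqrt n}.
\]
The function $w$ depends only on $n$ and the triple. By Lemma~\ref{lem:couple}(b), $\sqrt n\,Qw\le2C\epsilon(\|F\|_*+R)$. Whenever $|h|\le w$, we have $|\Gn h|\le\sqrt n(\Pn w+Qw)=\Gn w+2\sqrt n\,Qw$. Hence
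\[
\sup_{f,\beta}|\Gn\Delta_\beta f|\le\max_{(l,u,b)}\big\{|\Gn\Delta_bl|+|\Gn w|\big\}+4C\epsilon(\|F\|_*+R).
\]

Since $|\Delta_bl|\le2\bar l\,I_{\beta^*,R/\sqrt n}$, Lemma~\ref{lem:couple}(c) with $p=2$ shows that $Q[(\Delta_bl)^2]\to0$ and $Q[w^2]\to0$. The $X^{(i)}$ are i.i.d., so $\Gn h$ has mean zero and variance at most $Q[h^2]$ for any nonrandom $h$. By Chebyshev's inequality, the maximum over the fixed number of triples is $o_P(1)$. As $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Expansion of Adaptively Sampled Averages (Lemma~\ref{lem:expand})}

\begin{lemma}[Expansion of Adaptively Sampled Averages]
\label{lem:expand}
Let $\F$ have a finite bracketing integral and let $f_0\in\F$. Let $\hat f\in\F$ and $\tilde\beta$ depend on $X^{(1)},\dots,X^{(n)}$ in any way, with $\|\hat f-f_0\|_*\Pto0$ and $\tilde\beta-\beta^*=O_P(n^{-1/2})$. Then \eqref{eq:expand} holds.
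\end{lemma}

\begin{proof}
Since $f(H^\beta)=f(H^*)+\Delta_\beta f$ and $Q\Delta_\beta f=(P_\beta-P_*)f$, the remainder in \eqref{eq:expand}, multiplied by $\sqrt n$, is exactly
\[
\Gn\big[(\hat f-f_0)(H^*)\big]+\Gn\Delta_{\tilde\beta}\hat f+\sqrt n\,Q\Delta_{\tilde\beta}(\hat f-f_0).
\]
The first term is $o_P(1)$ by Fact~\ref{fact:iid}(b) with $W_i=H^*(X^{(i)})$. The second is $o_P(1)$ by Lemma~\ref{lem:average}, because $\sqrt n(\tilde\beta-\beta^*)$ is bounded in probability. Finally, $\tilde\beta\in B$ with probability tending to one. On that event, parts (a) and (b) of Lemma~\ref{lem:couple} bound the absolute value of the third term by
\[
2C\sqrt n\,|\tilde\beta-\beta^*|\,\|\hat f-f_0\|_*=o_P(1).\qedhere
\]
\end{proof}

\section{Consistency (Theorem~\ref{thm:cons})}
\label{app:cons}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Fix $r>0$, and let $\F$ consist of the coordinates of $\psi(\,\cdot\,;\theta)$ for $|\theta|\le r$. By \ref{a:brack}, it has an envelope $F\in L_1(P_*)$. For $\eta>0$ and small $\delta>0$, Lemma~\ref{lem:couple}(a) and Markov's inequality give
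\[
\Pr\Big(\sup_{f\in\F}|\Pn\Delta_{\hat\beta}f|>\eta\Big)\le\Pr(|\hat\beta-\beta^*|>\delta)+\frac2\eta\,Q[\bar FI_{\beta^*,\delta}].
\]
Let $n\to\infty$ and then $\delta\to0$. By Condition~\ref{c:cons} and Lemma~\ref{lem:couple}(c), the supremum is $o_P(1)$. Combining this with \eqref{eq:rep} and Fact~\ref{fact:iid}(a), we obtain
\[
\sup_{|\theta|\le r}\Big|\frac1n\sum_{i=1}^n\psi(\HH_T^{(i)};\theta)-P_*\psi(\,\cdot\,;\theta)\Big|\Pto0.
\]
By \eqref{eq:theta}, it follows that $\mathbf 1\{|\hat\theta|\le r\}\,P_*\psi(\,\cdot\,;\hat\theta)\Pto0$. Then \ref{a:sep} gives $\Pr(|\hat\theta|\le r,\ |\hat\theta-\theta^*|>\epsilon)\to0$ for every $\epsilon>0$. Let $r\to\infty$ and use \ref{a:tight}.
\end{proof}

\section{Relation to the Hypotheses of Zhang, Janson and Murphy}
\label{app:hyp}

We check that the hypotheses of Theorems 5.1 and 5.2 of ZJM imply those of the theorems with the same numbers above. Their brackets also have endpoints of finite norm, and $L_p(P_*)$ norms increase with $p$.

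\begin{itemize}
\item \textbf{Policies.} Their first three conditions imply Conditions~\ref{c:cons}--\ref{c:lip}. They require exploration at every parameter value, and $\dot\pi_t\in L_{2+\alpha}(P_*)$.

\item \textbf{Differentiability for the Policy Parameters.} They assume that $\beta\mapsto(P_\beta\phi_t(\,\cdot\,;\beta_t))_{t<T}$ is differentiable at $\beta^*$ and that each $\dot\Phi_t$ is invertible. Holding $\beta_{1:t-1}$ fixed gives \ref{r:bread}, and holding $\beta_t$ fixed gives \ref{r:policy}. The derivative of their map is our $\dot\Phi_{1:T-1}$, so the variance formulas agree.

\item \textbf{Lipschitz Policy Estimating Functions.} They assume
\[
|\phi_t(\,\cdot\,;b)-\phi_t(\,\cdot\,;b')|\le\dot\phi_t\,|b-b'|\qquad(b,b'\in B_t),
\]
with $\dot\phi_t$ and $|\phi_t^*|$ in $L_{2+\alpha}(P_*)$. (The range of $t$ is printed there as $[2:T]$, but their $\phi_t$ are defined, and the condition is used, for $t\in[1:T-1]$.) This gives \ref{r:cont}. It also gives \ref{r:brack}: as $b$ ranges over an $\epsilon$-net of $B_t$, the $O(\epsilon^{-d_t})$ brackets with endpoints $\phi_{t,j}(\,\cdot\,;b)\pm\epsilon\dot\phi_t$ cover the class and have size $2\epsilon\|\dot\phi_t\|_*$. Their alternative assumptions (NP1) and (NP2) imply \ref{r:brack} and \ref{r:cont} directly.

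\item \textbf{The Final Estimating Function.} Their (N1)--(N3) are \ref{r:bread}--\ref{r:cont} for $\psi$, and their (N4)(i) implies \ref{r:brack}. Their (C1) and (C2) are ours up to the choice of norm on $\R^{d_\theta}$, and their (C3)(i) implies \ref{a:brack}.
\end{itemize}

Their assumptions (N4)(ii) and (C3)(ii), and their moment conditions on $\dot\phi_t\dot\pi_s$ and $\phi_t^*\dot\pi_s$, are not used.

\begin{remark}[Null Sets]
\label{rem:null}
ZJM state their Lipschitz and bracketing inequalities ``a.s.'' without specifying the exceptional set. We take it to be the same for all parameter values, because the theorem fails otherwise.

To see this, let $T=K=2$. Let $Y_1=S_2$ be uniform on $(0,1)$ and let $Y_2$ be an independent standard normal, neither affected by the actions. Put $\phi_1=Y_1-\beta$ and $\psi=\mathbf 1\{A_2=1\}Y_2-\theta$. Let $\hat\beta$ consist of the first $n$ decimals of the sample mean of $Y_1$, followed by the interleaved decimals of $Y_1^{(1)},\dots,Y_1^{(n)}$. Let $E_\beta$ be the countable set of numbers obtained from $\beta$ by undoing this interleaving for some $n$, and set
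\[
\pi_2(1,s;\beta)=\tfrac12+\tfrac14\mathbf 1\{s\in E_\beta\}.
\]
For each fixed $\beta$ this probability is almost surely $\frac12$. All the hypotheses therefore hold with parameter-dependent null sets, and the formula gives variance $\frac12$. Yet every user receives action $1$ with probability $\frac34$, and the true limiting variance is $\frac34$.

The same problem arises for brackets, even with i.i.d.\ data. The estimating function $(Y_1-\theta)\mathbf 1\{Y_1\notin E_\theta\}$ equals $Y_1-\theta$ almost surely for each $\theta$. Its sample mean nevertheless has an exact root within $10^{-n}$ of every point of $(0,1)$.
\end{remark}

\end{document}
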